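# The Wasserstein Misfit with an Added Constant: An Exact Huber Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In seismic inversion, a constant $c>0$ is commonly added to two signals before they are compared in the quadratic Wasserstein metric. Engquist and Yang observed that the resulting misfit grows like Huber's loss under one-dimensional shifts. We show that the analogy is exact. For nonnegative signals of equal mass on an interval or a rectangle, or compactly supported in the plane, $W_2^2(f+c,g+c)$ is an infimal convolution of $W_2^2$ and the squared $\dot H^{-1}$ norm. The formula fails in every dimension $d\ge3$. We then study compactly supported signals of mass $m$ in the whole plane. The misfit between two point signals is computed in closed form by means of Cassini ovals. No mass is ever transported farther than $\sqrt{m/c}$, and this bound is attained. As a function of the shift, the misfit grows like $\frac{m^2}{\pi c}\log|s|$ and has no local minimum while the supports are more than $\sqrt{m/c}$ apart. It can have spurious local minima when they are closer.

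## 1 Introduction

Full-waveform inversion estimates the wave speed in the subsurface by minimizing a misfit between simulated and recorded data. The least-squares misfit has many local minima when the two signals are shifted against each other, a difficulty known as cycle skipping. The squared Wasserstein distance $W_2^2$ is convex under shifts, but it compares only nonnegative measures. The data must therefore be normalized, and a common step is to add a constant. This leads to the misfit
$$J_c(f,g)=W_2^2(f+c,\,g+c),\qquad c>0 .$$

Engquist and Yang [1] pointed out that the constant changes the character of the metric. For a one-dimensional probability density and its shift by $s$, the misfit grows quadratically at first, and linearly once $|s|$ exceeds $1/c$ plus the length of the support [1, Theorem 4.6]. They called this a Huber-type property. They also remarked, without proof, that the growth can drop to $O(\log|s|)$ in two dimensions [1, Remark 4.7], which is the dimension of a shot gather.

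Huber's loss [2] has more structure than its growth rate. It is the infimal convolution
$$t\mapsto\min_u\big\{|t-u|+\tfrac12u^2\big\}$$
of a function of degree one and a function of degree two. The minimizing $u$ is the residual $t$, clipped to $[-1,1]$. The misfit $J_c$ also has two limiting forms. For small $c$ it is close to $W_2^2(f,g)$, which has degree one in the amplitude of the signals. For large $c$ it is close to $c^{-1}\|f-g\|^2_{\dot H^{-1}}$, which has degree two. *Is $J_c$ the infimal convolution of these two limits?*

The answer depends on the dimension. For $d\le2$ we prove in Theorem 3.1 that
$$W_2^2(f+c,g+c)=\min_{p,q}\Big\{2W_2^2(f,p)+\frac1c\|p-q\|_{\dot H^{-1}}^2+2W_2^2(q,g)\Big\},\tag{1.1}$$
and that the minimizing residual is clipped: $|p-q|\le2dc$. Here $f$ and $g$ are arbitrary compactly supported nonnegative measures of equal mass on a box, a flat torus or the plane. For $d\ge3$, either side of (1.1) can be the larger one (Theorem 3.7).

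The known relations between $W_2$ and $\dot H^{-1}$ in two dimensions are approximate. Loeper [3] and Peyre [4] proved comparison inequalities whose constants depend on bounds for the densities. Linearizations with error terms are used in inverse problems [5] and in random matching [6, 7]. Formula (1.1) has no error term, and it requires no smallness, smoothness or upper bound. We have not found it in the literature.

The proof parametrizes the optimal plan by the midpoints of the transported pairs. This device is due to Minty [8]; see [9] for its use in optimal transport. It is also Lewy's rotation [10], which turns the planar equation $\det\nabla^2u=1$ into Laplace's equation. Transformations of this kind have been used to describe solutions with point masses in one marginal [11, 12], and recently by Rakshit and Sen [13] for transport between uniform densities. Our observation is that the uniform part of two otherwise arbitrary marginals contributes exactly a Dirichlet energy to the transport *cost*.

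The remaining results concern the whole plane, which is the limit of large recording windows. Theorem 4.1 gives the misfit between two point signals of mass $m$ at any distance $s$. It equals $ms^2-\frac\pi8cs^4$ up to $s=\sqrt{m/c}$, and is given by elliptic integrals beyond. The solution at the threshold is extremal for all signals: Theorem 4.3 shows that no mass travels farther than $\sqrt{m/c}$, and gives a version for signed signals. Earlier bounds on the displacement in terms of the transport cost appear in [14]. Jin, Tu and Xiong [15] obtained sharp bounds in terms of total variation for entire Monge–Ampère potentials in dimensions $d\ge3$. Ours is a sharp bound for the transport itself in dimension two.

Finally, Section 5 treats shifts of general nonnegative signals. We prove the logarithmic law suggested in [1], with its coefficient and constant term. We also show that the added constant can create cycle skipping in the plane, but only at shifts that bring the supports within $\sqrt{m/c}$ of each other.

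## 2 Background

### 2.1 Data normalization

The domain $\Omega$ is a flat torus $\mathbb R^d/\Lambda$, a box $\prod_{i=1}^d[0,L_i]$, or the plane $\mathbb R^2$, which we identify with $\mathbb C$. A *signal* is a finite nonnegative measure with compact support in $\Omega$. Densities are identified with measures, and $\|f\|$ is the total variation of a signed measure $f$. We set
$$W_2^2(\mu,\nu)=\inf_\gamma\int|x-y|^2\,d\gamma,$$
where $\gamma$ runs over the nonnegative measures with marginals $\mu$ and $\nu$. The mass is not normalized, and in the plane it may be infinite. On a torus, $|x-y|$ is the geodesic distance.

For signals of mass $m$ on a box, the linearly normalized misfit of [1] is $J_c(f,g)/(m+c|\Omega|)$. More generally, any two probability densities bounded below by $c>0$ have the form $f+c$ and $g+c$. Thus Theorem 3.1 also applies to bounded signed data after exponential or softplus scaling, or after a linear scaling that leaves a positive lower bound.

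Let $\mathcal H$ be the space of continuous $\psi$ with $\nabla\psi\in L^2(\Omega)$. In the plane we also require that $\psi$ vanish at infinity. For a finite signed measure $h$, put
$$\|h\|_{\dot H^{-1}}^2=\sup_{\psi\in\mathcal H}\Big\{2\int\psi\,dh-\int|\nabla\psi|^2\Big\}.\tag{2.1}$$
For a bounded, compactly supported density of mean zero in the plane, this is the logarithmic energy $-\frac1{2\pi}\iint\log|z-z'|\,dh\,dh$.

### 2.2 Optimal transport in midpoint coordinates

For bounded continuous $\psi$, let $Q\psi(x)=\inf_{z\in\Omega}\{\psi(z)+\frac12|x-z|^2\}$. Using a midpoint of $x$ and $y$ in both infima gives
$$e_\psi(x,y):=\tfrac14|x-y|^2-Q(-\psi)(x)-Q\psi(y)\ge0 .\tag{2.2}$$

**Definition 2.1 (Potential).** A *potential* is a function $\phi\in C^1(\Omega)$ whose gradient $w=\nabla\phi$ is 1-Lipschitz. On a box we require that its normal derivative vanish on each face. In the plane we require that $\phi$ be harmonic outside a compact set and vanish at infinity, so that $|\nabla^j\phi|=O(|z|^{-1-j})$. We write
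$$X(z)=z-w(z),\qquad Y(z)=z+w(z).$$

Both maps send $\Omega$ into itself. On a box this holds because $|w_i|\le\min(z_i,L_i-z_i)$. The functions $\frac12|z|^2\mp\phi$ are convex, after lifting to $\mathbb R^d$ in the periodic case. Hence $z$ attains the infimum in $Q(-\phi)(x)$ exactly when $X(z)=x$, and in $Q\phi(y)$ exactly when $Y(z)=y$. In particular,
$$Q(-\phi)\circ X=-\phi+\tfrac12|w|^2,\qquad Q\phi\circ Y=\phi+\tfrac12|w|^2.\tag{2.3}$$

**Lemma 2.2 (Minty's parametrization).** *Let $\mu,\nu$ be finite nonnegative measures of equal mass on a torus. There are a potential $\phi$ and a measure $\rho\ge0$ such that $X_\#\rho=\mu$, $Y_\#\rho=\nu$ and $W_2^2(\mu,\nu)=4\int|w|^2d\rho$.*

*Proof.* Take an optimal plan and lift each pair $(x,y)$ measurably to a pair in $\mathbb R^d$ at minimal distance. Kantorovich duality [16, Theorem 5.10] gives continuous periodic functions $\alpha,\beta$ with $\alpha(x)=\min_y\{\frac14|x-y|^2-\beta(y)\}$, the minimum being attained at almost every lifted pair. Thus $U=\frac12|x|^2-2\alpha$ is convex, and $y\in\partial U(x)$ for these pairs.

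Let $\phi=Q(-\alpha)$, which is periodic. The function $x\mapsto-\alpha(x)+\frac12|x-z|^2$ is strongly convex, and its minimizer is characterized by $2z-x\in\partial U(x)$. Therefore $\phi\in C^1$, the minimizer is $X(z)$, and $z\mapsto(X(z),Y(z))$ parametrizes the graph of $\partial U$ by midpoints. Monotonicity of $\partial U$ reads
$$|z-z'|^2-|w(z)-w(z')|^2\ge0,$$
so $\phi$ is a potential. Take for $\rho$ the distribution of the midpoints. ∎

## 3 The Huber Formula for the Wasserstein Metric

Given signals $f,g$ of equal mass, define
$$\mathcal P(p,q)=2W_2^2(f,p)+\frac1c\|p-q\|_{\dot H^{-1}}^2+2W_2^2(q,g)$$
for signals $p,q$ of that same mass, and
$$\mathcal D(\psi)=\int Q(-\psi)\,df+\int Q\psi\,dg-c\int|\nabla\psi|^2,\qquad\psi\in\mathcal H.$$

**Theorem 3.1 (Huber formula).** *Let $\Omega$ be a box or a flat torus of dimension $d\le2$, or the plane. For signals $f,g$ of equal mass and any $c>0$,*
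$$J_c(f,g)=\min\mathcal P=4\max\mathcal D.$$
*The maximizer is a potential $\phi$, unique up to a constant. Every minimizer satisfies*
$$X_\#p=f,\qquad Y_\#q=g,\qquad p-q=2c\,\Delta\phi.\tag{3.1}$$
*In particular, $|p-q|\le2dc$.*

### 3.1 Proof of the formula

We first show that (3.1) is sufficient for optimality in any dimension. Set
$$V=2\int|w|^2\,d(p+q)+4c\int|w|^2\,dz .$$

**Lemma 3.2 (Verification).** *Suppose that a potential $\phi$ and signals $p,q$ satisfy (3.1). Then*
$$\min\mathcal P=\mathcal P(p,q)=V=4\mathcal D(\phi)=4\max\mathcal D,$$
*and $\phi$ is the only maximizer up to a constant. If $(p',q')$ is any minimizer, then $p'-q'=2c\Delta\phi$. Moreover, all optimal plans between $f$ and $p'$ are concentrated on $\{x=X(z)\}$, and all optimal plans between $q'$ and $g$ on $\{y=Y(z)\}$.*

*Proof.* For any $\psi\in\mathcal H$ and any competitors $p',q'$, the definition of $Q$ and (2.1) give
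$$\begin{aligned}\int Q(-\psi)\,df&\le\tfrac12W_2^2(f,p')-\int\psi\,dp',\\ \int Q\psi\,dg&\le\tfrac12W_2^2(q',g)+\int\psi\,dq',\\ \int\psi\,d(q'-p')-c\int|\nabla\psi|^2&\le\tfrac1{4c}\|p'-q'\|^2_{\dot H^{-1}}.\end{aligned}\tag{3.2}$$
Adding them yields $4\mathcal D(\psi)\le\mathcal P(p',q')$.

By (3.1), we have $W_2^2(f,p)\le\int|w|^2dp$ and $W_2^2(q,g)\le\int|w|^2dq$. Also $\|p-q\|_{\dot H^{-1}}^2=4c^2\int|w|^2$. Hence $\mathcal P(p,q)\le V$. By (2.3) and integration by parts,
$$4\mathcal D(\phi)=2\int|w|^2d(p+q)-8c\int\phi\,\Delta\phi-4c\int|w|^2=V.\tag{3.3}$$
This proves the chain of equalities. The maximizer is unique up to a constant because $Q\psi$ is concave in $\psi$ and the Dirichlet energy is strictly convex in $\nabla\psi$.

For a minimizer $(p',q')$ and $\psi=\phi$, all three inequalities in (3.2) are equalities. The first two give the assertions about plans. The third says that $\phi$ maximizes its left side, whose Euler–Lagrange equation is $p'-q'=2c\Delta\phi$. ∎

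Note that (3.3) uses only (3.1), so it also holds for compactly supported signed measures.

The next lemma produces a solution of (3.1) by removing the background from the midpoint measure. This is where the dimension matters. We allow signed data for use in Section 4.

**Lemma 3.3 (Removing the background).** *Let $\Omega$ be a torus of dimension $d\le2$, or the plane. Let $\phi\in C^1$ have a bounded 1-Lipschitz gradient. Suppose that $\rho\ge0$ satisfies $X_\#\rho=f+c$ and $Y_\#\rho=g+c$, where $f,g$ are finite signed measures. Put*
$$p=\rho-c\det(I-\nabla^2\phi),\qquad q=\rho-c\det(I+\nabla^2\phi).$$
*Then $X_\#p^\pm=f^\pm$, $Y_\#q^\pm=g^\pm$, and (3.1) holds. If $\phi$ is a potential, then $4\int|w|^2d\rho=V$.*

*Proof.* The map $X$, lifted if necessary, is the gradient of a superlinear convex function. Its fibers are the subdifferentials of the Legendre transform. They are therefore single points over a Borel set $E$ whose complement has measure zero. Since $X$ is Lipschitz, the area formula gives
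$$X_\#\big(\det(I-\nabla^2\phi)\,dz\big)=dx.\tag{3.4}$$
Hence $X_\#p=f$. On $X^{-1}(E)$ the map $X$ is injective, so it preserves the Jordan decomposition. On the complement of $X^{-1}(E)$ we have $p=\rho\ge0$, by (3.4). This proves $X_\#p^\pm=f^\pm$. The same argument applies to $Y$.

For $d=2$,
$$\det(I\pm\nabla^2\phi)=1\pm\Delta\phi+\det\nabla^2\phi,\tag{3.5}$$
and for $d=1$ the last term is absent. Subtracting the two determinants gives $p-q=2c\Delta\phi$. Adding them gives $4\int|w|^2d\rho=V$ if $d=1$, and
$$4\int|w|^2d\rho=V+4c\int|w|^2\det\nabla^2\phi$$
if $d=2$. With $P=\frac13w_1^3+w_1w_2^2$, the last integrand is the Jacobian of the Lipschitz map $(P,w_2)$. It equals $\partial_1(P\,\partial_2w_2)-\partial_2(P\,\partial_1w_2)$ in distributions. By periodicity or decay,
$$\int|\nabla\phi|^2\det\nabla^2\phi=0\tag{3.6}$$
for every potential on a two-dimensional torus or in the plane. ∎

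In the plane the marginals have infinite mass, so Lemma 2.2 needs a substitute.

**Lemma 3.4 (Optimal plans in the plane).** *Let $f,g$ be finite signed measures on $\mathbb R^2$ with compact support and equal total mass, such that $f+c\ge0$ and $g+c\ge0$. There are a potential $\phi$ and a measure $\rho\ge0$ such that $(X,Y)_\#\rho$ is an optimal plan between $f+c$ and $g+c$, of finite cost. Every optimal plan is concentrated on $\{(X(z),Y(z)):z\in\mathbb R^2\}$.*

*Proof.* Place $f$ and $g$ on the square torus of large side $L$. Let $w_L,\rho_L$ be given by Lemma 2.2 for $f+c$ and $g+c$. Rearranging mass only inside a fixed square bounds the optimal cost by a constant $C$ independent of $L$. Lemma 3.3 then gives
$$4c\int|w_L|^2\le C+2(\|f\|+\|g\|)\|w_L\|_\infty^2 .$$
The field $w_L$ vanishes somewhere, so $\|w_L\|_\infty<L$. Integrating over the disc of radius $\frac12\|w_L\|_\infty$ around a maximum point of $|w_L|$ gives $\int|w_L|^2\ge\frac\pi{16}\|w_L\|_\infty^4$. Thus $w_L$ is bounded in $L^\infty$ and in $L^2$ of the torus, uniformly in $L$.

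Lift to the plane. Along a subsequence, $w_L$ converges locally uniformly to a bounded 1-Lipschitz gradient $w=\nabla\phi\in L^2$. The measures $\rho_L$ are locally uniformly bounded, because $X_L$ moves points a bounded distance. A vague limit $\rho$ satisfies $X_\#\rho=f+c$ and $Y_\#\rho=g+c$.

By Lemma 3.3, the associated $p$ and $q$ have compact support. So $\phi$ is harmonic near infinity, where $\bar w$ is holomorphic and square integrable. Hence $w=O(|z|^{-2})$, and $\phi$ is a potential after a constant is subtracted. The plan $(X,Y)_\#\rho$ has cost $V=4\mathcal D(\phi)$, by Lemma 3.3 and (3.3).

For optimality, let $\psi=\chi(\cdot/R)\phi$, where $\chi$ is a smooth cutoff equal to one near the origin. For large $R$ this is a compactly supported potential, and $Q(\pm\psi)$ have compact support. Formulas (2.3) and (3.4)–(3.6) give
$$\int\big[Q(-\psi)+Q\psi\big]=\int\big[2\psi\Delta\psi+|\nabla\psi|^2(1+\det\nabla^2\psi)\big]=-\int|\nabla\psi|^2.$$
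Every plan $\gamma$ between $f+c$ and $g+c$ therefore satisfies $\frac14\int|x-y|^2d\gamma=\mathcal D(\psi)+\int e_\psi\,d\gamma$. As $R\to\infty$, we have $\psi\to\phi$ uniformly and $\nabla\psi\to\nabla\phi$ in $L^2$. By (2.2) and Fatou's lemma,
$$\tfrac14\int|x-y|^2d\gamma\ge\mathcal D(\phi)+\int e_\phi\,d\gamma .$$
So $(X,Y)_\#\rho$ is optimal, and every optimal plan is concentrated on $\{e_\phi=0\}$. On that set, the midpoint $z$ of $x$ and $y$ attains both infima in (2.2), which means that $x=X(z)$ and $y=Y(z)$. ∎

*Proof of Theorem 3.1.* On a torus or in the plane, take $\phi$ and $\rho$ from Lemma 2.2 or Lemma 3.4. Since $f,g\ge0$, Lemma 3.3 gives signals $p,q$ that satisfy (3.1), with $J_c(f,g)=V$. Lemma 3.2 now gives the theorem. The bound on $p-q$ follows from $|\Delta\phi|\le d$.

A box is the quotient of the torus $\prod\mathbb R/2L_i\mathbb Z$ by the group of $2^d$ coordinate sign changes. Let $\pi$ be the quotient map, which is 1-Lipschitz. Let $\bar f,\bar g$ be the sums of the reflected copies of $f,g$. Plans on the box can be reflected and plans on the torus can be projected, so $J_c(\bar f,\bar g)=2^dJ_c(f,g)$.

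Take a solution $\phi,\bar p,\bar q$ of (3.1) for $\bar f,\bar g$. By uniqueness, $\phi$ is invariant under the reflections. It therefore restricts to a potential on the box, and $\pi$ commutes with $X$ and $Y$. The signals $p=2^{-d}\pi_\#\bar p$ and $q=2^{-d}\pi_\#\bar q$ satisfy (3.1) on the box, with $V=2^{-d}J_c(\bar f,\bar g)$. Lemma 3.2 applies again. ∎

**Corollary 3.5 (Dependence on the constant and the data).** *In the setting of Theorem 3.1, $c\mapsto cJ_c(f,g)$ is concave and nondecreasing. For signals $f',g'$ of the same mass as $f,g$,*
$$\big|J_c(f,g)^{1/2}-J_c(f',g')^{1/2}\big|\le\sqrt2\,\big(W_2(f,f')+W_2(g,g')\big).\tag{3.7}$$

*Proof.* By (1.1), $cJ_c$ is a minimum of nondecreasing affine functions of $c$. Estimate (3.7) follows from (1.1) and the triangle inequalities for $W_2$ and for the Euclidean norm on $\mathbb R^3$. ∎

*Remark 3.6 (Large windows).* For fixed signals, the misfit on $[-R,R]^2$ decreases to the planar misfit as $R\to\infty$. Monotonicity and the lower bound follow by extending plans by the identity. For the upper bound, use the planar minimizer $(p,q)$ on the box. Outside a disc, $w=\nabla^\perp\eta$ with $\eta=O(1/|z|)$. Cutting off $\eta$ gives fields $\tilde w$ supported in the box, with divergence $(p-q)/2c$, that converge to $w$ in $L^2$. On the box, $\|p-q\|_{\dot H^{-1}}\le2c\|\tilde w\|_{L^2}$, and the claim follows from Theorem 3.1.

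### 3.2 Higher dimensions

For $d\ge3$, further terms appear in (3.5), and their contribution has no sign.

**Theorem 3.7 (Failure for $d\ge3$).** *Let $d\ge3$, $c>0$ and $\Omega=(\mathbb R/2\pi\mathbb Z)^d$. There are smooth positive signals of equal mass with $J_c>\inf\mathcal P$, and others with $J_c<\inf\mathcal P$.*

*Proof.* Let $\phi$ be smooth with $|\nabla^2\phi|<1$, so that $X$ and $Y$ are diffeomorphisms. Put
$$\mathcal R(\phi)=\int\big[Q(-\phi)+Q\phi+|w|^2\big].$$
By (2.2),
$$J_c(f,g)\ge4\mathcal D(\phi)+4c\,\mathcal R(\phi).\tag{3.8}$$
By (2.3), equality holds if $X_\#\rho=f+c$ and $Y_\#\rho=g+c$ for some $\rho\ge0$.

Suppose that $\phi$ depends on three variables. Let $\sigma_j$ be the $j$th elementary symmetric function of the eigenvalues of $\nabla^2\phi$. Changing variables with (2.3) gives
$$\mathcal R(\phi)=\int\big(2\phi\,\sigma_3+|w|^2\sigma_2\big).$$
Take $\phi=\varepsilon(\cos z_1+\cos z_2+\cos z_3+\tau\cos z_1\cos z_2\cos z_3)$. The off-diagonal entries of the Hessian contribute only $O(\tau^2)$. Expanding the remaining products, the two terms of the integrand have means $\varepsilon^4(-\tau+O(\tau^2))$ and $\varepsilon^4(\frac34\tau+O(\tau^2))$. Hence $\mathcal R$ takes both signs for small $\varepsilon$ and $\tau$.

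If $\mathcal R(\phi)>0$, set $p=c(d+\Delta\phi)$, $q=c(d-\Delta\phi)$, $f=X_\#p$ and $g=Y_\#q$. Lemma 3.2 and (3.8) give $\inf\mathcal P=4\mathcal D(\phi)<J_c$.

If $\mathcal R(\phi)<0$, let $\rho$ be the constant density $2^dc$, and set $f=X_\#\rho-c$ and $g=Y_\#\rho-c$. These are positive because both Jacobians are less than $2^d$. Equality holds in (3.8), so $J_c<4\mathcal D(\phi)\le\inf\mathcal P$ by (3.2). ∎

## 4 Hyperparameter $c$: The Huber Threshold in the Plane

From now on $\Omega=\mathbb R^2$. We first solve the problem for two point signals, and then use that solution as a comparison function for all others.

### 4.1 Two point signals

Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus, and put
$$M(k)=\int_0^k\sqrt{\frac{k^2-t^2}{1-t^2}}\,dt=\int_0^krK(r)\,dr=\frac14\int_{|\zeta|\le k}\frac{dA(\zeta)}{|1+\zeta|}.\tag{4.1}$$
The second equality follows by differentiation. The third follows from $\int_0^{2\pi}|1+re^{i\theta}|^{-1}d\theta=4K(r)$. The function $M$ increases from $M(0)=0$ to $M(1)=1$.

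**Theorem 4.1 (The planar Huber function).** *Let $f,g$ be point masses of mass $m>0$ at distance $s>0$ in the plane. Define $k\in(0,1]$ by $M(k)=\min\{1,m/(cs^2)\}$, and let $k'=\sqrt{1-k^2}$. Then*
$$J_c(f,g)=ms^2\Big(1-\frac{M(k')}2\Big)-\frac\pi8\,c\,k^2s^4.$$
*In particular, $J_c(f,g)=ms^2-\frac\pi8cs^4$ for $s\le\sqrt{m/c}$.*

*Proof.* Put $a=s/2$, $f=m\delta_{-a}$, $g=m\delta_a$ and $\zeta=z^2/a^2-1$. The sets
$$B_\pm=\{|\zeta|\le k,\ \pm\operatorname{Re}z\ge0\}$$
are bounded by Cassini ovals with foci $\pm a$. For $k=1$ they are the two lobes of Bernoulli's lemniscate and meet at the origin. The substitution $z=a\sqrt{1+\zeta}$ and (4.1) show that each has area $a^2M(k)$.

*The potential.* On $\{|\zeta|\ge k\}$, let $S(z)=a\sqrt{1+k^2/\zeta}$, with the principal branch. Where $|\zeta|=k$ we have $k^2/\zeta=\bar\zeta$, so $S=\pm\bar z$ on $\partial B_\pm$. Up to sign, $S$ is the Schwarz function of the ovals in the sense of [17]. Thus
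$$w(z)=\begin{cases}a+z,&z\in B_-,\\ a-z,&z\in B_+,\\ a-\overline{S(z)},&\text{otherwise}\end{cases}$$
is continuous, even, and $O(|z|^{-2})$ at infinity.

Outside the ovals, $w$ is antiholomorphic, so it has zero curl and divergence. There we have $|\zeta+k^2|^2-k^2|1+\zeta|^2=(1-k^2)(|\zeta|^2-k^2)\ge0$, and therefore
$$|S'|^2=\frac{k^4|1+\zeta|}{|\zeta|^3|\zeta+k^2|}\le\frac{k^3}{|\zeta|^3}\le1 .$$
It follows that $w$ is the gradient of an odd potential $\phi$, with $\Delta\phi=2(\mathbf 1_{B_-}-\mathbf 1_{B_+})$.

Let $m_0=m-4ca^2M(k)\ge0$, which vanishes unless $k=1$. Set
$$p=4c\,\mathbf 1_{B_-}+m_0\delta_0,\qquad q=4c\,\mathbf 1_{B_+}+m_0\delta_0 .$$
Since $X=-a$ on $B_-$ and $Y=a$ on $B_+$, conditions (3.1) hold. By Lemma 3.2 and Theorem 3.1, $J_c=V$.

*The value.* By symmetry, $4c\int|w|^2=2\int\phi\,d(q-p)=4\int\phi\,dq$. On $B_+$ we have $\phi=\phi(a)-\frac12|w|^2$. Hence
$$J_c=4m\,\phi(a)+2\int|w|^2dq.\tag{4.2}$$
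The substitution $z=a\sqrt{1+\zeta}$, the mean value property and (4.1) give
$$\begin{aligned}\int|w|^2dq&=m_0a^2+ca^4\int_{|\zeta|\le k}\big|1-(1+\zeta)^{-1/2}\big|^2dA\\&=m_0a^2+ca^4\big(4M(k)-\pi k^2\big)=ma^2-\pi ca^4k^2 .\end{aligned}$$

The segment $[0,a]$ enters $B_+$ at $x_0=a\sqrt{1-k}$. Integrating $w$ along it, with $\phi(0)=0$, we obtain
$$\phi(a)=\frac{a^2+x_0^2}2-\int_0^{x_0}S(x)\,dx,\qquad S(x)=a\sqrt{\frac{a^2k'^2-x^2}{a^2-x^2}}.$$
This expression for $S$ satisfies $(a^2-S^2)(a^2-x^2)=k^2a^4$. It therefore defines a decreasing involution of $[0,ak']$ with fixed point $x_0$. By the symmetry of its graph,
$$2\int_0^{x_0}S\,dx-x_0^2=\int_0^{ak'}S\,dx=a^2M(k').$$
Thus $\phi(a)=\frac12a^2(1-M(k'))$. Substitution in (4.2) finishes the proof. ∎

*Remark 4.2.* The misfit is already strictly concave in $s$ for $\frac{4m}{3\pi c}<s^2<\frac mc$. For large $s$, the expansions $M(k)=\frac\pi4k^2+\frac\pi{32}k^4+O(k^6)$ and $M(k')=1-\frac{k^2}2\big(\log\frac4k+\frac12\big)+o(k^2)$ give
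$$J_c=\frac{m^2}{\pi c}\Big(\log\big(2s\sqrt{\pi c/m}\,\big)+\frac34\Big)+o(1).$$

### 4.2 The range of transport

One purpose of the constant is to keep the misfit from matching events that are far apart. The next theorem gives the exact distance beyond which this never happens. It includes signed signals under the linear scaling.

**Theorem 4.3 (Sharp range of transport).** *Let $f,g$ be finite signed measures on $\mathbb R^2$ with compact support and equal total mass, such that $f+c\ge0$ and $g+c\ge0$. Every pair $(x,y)$ in the support of an optimal plan between $f+c$ and $g+c$ satisfies*
$$|x-y|^2\le\frac{\|f\|+\|g\|}{2c}.$$
*For nonnegative signals of mass $m$, this reads $|x-y|\le\sqrt{m/c}$. Equality occurs for two point masses at distance $\sqrt{m/c}$.*

*Proof.* Let $\phi,\rho$ be given by Lemma 3.4, and $p,q$ by Lemma 3.3. It suffices to prove that
$$4c\,|w(z)|^2\le\tfrac12(\|f\|+\|g\|)\qquad\text{for every }z\in\mathbb R^2.\tag{4.3}$$
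After a rigid motion, we may assume that $z=0$ and $w(0)=a>0$.

Let $\phi_*$ and $B_\pm$ be the potential and the lobes from the proof of Theorem 4.1, with this $a$ and with $k=1$. Then $\phi_*=a\operatorname{Re}z\pm\frac12|z|^2$ on $B_\mp$. Since $w$ is 1-Lipschitz,
$$|\phi(z)-\phi(0)-a\operatorname{Re}z|\le\tfrac12|z|^2 .$$
Hence $v=\phi-\phi(0)-\phi_*$ satisfies $v\le0$ on $B_-$ and $v\ge0$ on $B_+$.

We now use the argument behind Kato's inequality. The function $\Delta v$ is bounded with compact support, and $\nabla v=O(|z|^{-2})$. For the nonincreasing function $\beta_\varepsilon(t)=\min(1,t^-/\varepsilon)$, integration by parts gives
$$\int\beta_\varepsilon(v)\,\Delta v=-\int\beta_\varepsilon'(v)|\nabla v|^2\ge0 .$$
Letting $\varepsilon\to0$ yields $\int_{\{v<0\}}\Delta v\ge0$. Moreover, $\Delta v=0$ almost everywhere on $\{v=0\}$, since $v\in C^{1,1}$. So $\int_A\Delta v\ge0$ for $A=\{v<0\}\cup B_-$.

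The set $A$ contains $B_-$ and meets $B_+$ only at the origin. Therefore $\int_A\Delta\phi_*=2|B_-|=2a^2$, and
$$4ca^2\le2c\int_A\Delta\phi=(p-q)(A)\le f^+(\mathbb R^2)+g^-(\mathbb R^2).$$
Because $f$ and $g$ have equal mass, the right side equals $\frac12(\|f\|+\|g\|)$. This proves (4.3).

For point masses at $\pm a$ with $2a=\sqrt{m/c}$, uniqueness gives $\phi=\phi_*$. Then $\rho\ge p\ge4c\mathbf 1_{B_-}$, so the origin lies in the support of $\rho$. Hence $(X(0),Y(0))=(-a,a)$ lies in the support of the optimal plan $(X,Y)_\#\rho$. ∎

## 5 Cycle Skipping in the Plane

Let $f,g$ be signals of mass $m>0$ in the plane, let $g_s$ be the translate of $g$ by $s\in\mathbb R^2$, and put
$$I(s)=J_c(f,g_s).$$
Without the constant, this would be a convex quadratic function of $s$. With the constant, formula (1.1) makes separated signals interact like two deformable bodies of opposite electric charge. Part (i) below is the analogue of Earnshaw's theorem that electrostatic forces admit no stable equilibrium.

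### 5.1 Separated signals

For a signal $p$ with bounded density, let $\mathcal L(p)=-\frac1{2\pi c}\iint\log|z-z'|\,dp\,dp$. Define
$$\mathcal E(f)=\inf_p\big\{2W_2^2(f,p)+\mathcal L(p)\big\},$$
where $p$ runs over such signals of mass $m$.

**Theorem 5.1 (No distant local minima; logarithmic growth).** *Let $f,g$ be nonnegative compactly supported measures of mass $m>0$ on $\mathbb R^2$.*

*(i) On the open set $G=\{s:\operatorname{dist}(\operatorname{supp}f,\operatorname{supp}g_s)>\sqrt{m/c}\}$, the function $I$ is superharmonic and has no local minimum.*

*(ii) The numbers $\mathcal E(f)$ and $\mathcal E(g)$ are finite, and as $|s|\to\infty$,*
$$I(s)=\frac{m^2}{\pi c}\log|s|+\mathcal E(f)+\mathcal E(g)+o(1).$$

*Proof.* The function $I$ is continuous by (3.7). Fix $s\in G$, and let $(p,q)$ minimize $\mathcal P$ for the pair $f,g_s$. By (3.1) and (4.3), the supports of $p$ and $q$ lie within $\frac12\sqrt{m/c}$ of those of $f$ and $g_s$. They are therefore disjoint. The bound $|p-q|\le4c$ then shows that $p$ and $q$ have bounded densities. For any competitors with bounded densities,
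$$\mathcal P(p,q)=\big[2W_2^2(f,p)+\mathcal L(p)\big]+\big[2W_2^2(g_s,q)+\mathcal L(q)\big]+\frac1{\pi c}\iint\log|z-z'|\,dp(z)\,dq(z').\tag{5.1}$$

(i) Translating $g_s$ and $q$ together by $h$ changes only the last term. Hence
$$I(s+h)\le I(s)+u(h)-u(0),\qquad u(h)=\frac1{\pi c}\iint\log|z-z'-h|\,dp(z)\,dq(z').\tag{5.2}$$
The function $u$ is harmonic near $h=0$. Averaging (5.2) over small circles shows that $I$ is superharmonic on $G$.

Suppose that $s$ is a local minimum. Then $u$ has a local minimum at $0$, so it is constant near $0$ and equality holds in (5.2). For small $h$, the pair $(p,q_h)$ thus minimizes $\mathcal P$ for $f,g_{s+h}$. Let $\phi_h$ be the corresponding potential. By Lemma 3.2, $2c\Delta\phi_h=p-q_h$. By the same lemma, a fixed optimal plan between $f$ and $p$ is concentrated on $\{x=z-\nabla\phi_h(z)\}$ for each small $h$. Therefore $\nabla\phi_h=\nabla\phi_0$ on $\operatorname{supp}p$.

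Since $\phi_h$ vanishes at infinity, it is the logarithmic potential of its Laplacian. So the Cauchy transform $C_q(z)=\int(z-z')^{-1}dq(z')$ satisfies $C_q(z-h)=C_q(z)$ for all $z\in\operatorname{supp}p$ and all small $h$. In other words, $C_q$ is constant near every point of $\operatorname{supp}p$. Translating $f$ and $p$ instead shows that $C_p$ is constant near every point of $\operatorname{supp}q$.

Now take a point of maximal modulus in $\operatorname{supp}p\cup\operatorname{supp}q$. It lies in one support and in the unbounded component of the complement of the other. On that component, the Cauchy transform of the other measure is holomorphic and asymptotic to $m/z$. It is therefore nowhere locally constant, which is a contradiction.

(ii) Use a fixed $p$ and the translate of a fixed $q$ in (5.1), and then take the infimum over both. This gives
$$\limsup_{|s|\to\infty}\Big(I(s)-\frac{m^2}{\pi c}\log|s|\Big)\le\mathcal E(f)+\mathcal E(g).$$
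For the true minimizers, the location of the supports shows that the last term of (5.1) is $\frac{m^2}{\pi c}\log|s|+O(1/|s|)$. The two brackets are bounded below uniformly in $s$, because the supports have bounded diameter. So $\mathcal E(f)$ and $\mathcal E(g)$ are finite. The brackets are also at least $\mathcal E(f)$ and $\mathcal E(g)$, which gives the matching lower bound. ∎

### 5.2 An example with two events

Some separation assumption is necessary in Theorem 5.1(i). When one event of the shifted signal passes over the wrong event of the reference signal, the logarithmic attraction can trap it.

**Theorem 5.2 (Cycle skipping caused by the constant).** *For every $c>0$ there is a smooth, nonnegative, compactly supported $f$ on $\mathbb R^2$ such that $s\mapsto J_c(f,f_s)$ has a local minimum that is not global. The same holds on all sufficiently large windows $[-R,R]^2$.*

*Proof.* First let $f=g=\delta_0+\delta_L$, with $L>0$ large. At $s=L$ we may leave the common atom in place. Theorem 5.1(ii) gives
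$$I(L)\le J_c(\delta_0,\delta_{2L})=\frac1{\pi c}\log L+O(1).$$

If $|s-L|=L/2$, the four points $0,L,s,s+L$ are at mutual distance at least $L/2$. Put $r=L/4$, $\lambda=1/(4\pi c)$, $\theta_b(z)=\log^+\!\big(r/\max(1,|z-b|)\big)$, and
$$\psi=\lambda(\theta_s+\theta_{s+L}-\theta_0-\theta_L).$$
The four terms are nonzero on disjoint discs. So $\psi$ is $\lambda$-Lipschitz, and $Q(\pm\psi)\ge\pm\psi-\lambda^2/2$. By Theorem 3.1,
$$I(s)\ge4\mathcal D(\psi)\ge16\Big(\lambda\log r-\frac{\lambda^2}2-2\pi c\lambda^2\log r\Big)=\frac2{\pi c}\log L-O(1).$$

For large $L$, the value of $I$ at the center of the disc $\{|s-L|\le L/2\}$ is thus strictly below its minimum on the boundary. This strict inequality survives a slight mollification of $f$, by (3.7). It also survives restriction to a large window, by Remark 3.6. Hence the minimum over the disc is attained in its interior. It is positive because $f_s\ne f$ there, whereas $I(0)=0$. ∎

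*Remark 5.3 (Comparison with one trace).* This cannot happen for nonnegative signals in one dimension, as long as the supports stay in the window. If $F$ is the distribution function of $f$, the generalized inverse of $x\mapsto cx+F(x)$ has the form $(y-A_f(y))/c$, with $A_f$ nondecreasing and 1-Lipschitz. The quantile formula gives $I(s)=c^{-2}\int|A_f(y)-A_g(y-cs)|^2dy$. Hence $I''(s)=2\int A_f'(y)A_g'(y-cs)\,dy\ge0$.

## 6 Conclusion

On intervals, rectangles, flat tori of dimension at most two, and the plane, adding a constant to two nonnegative signals turns $W_2^2$ into an exact Huber loss. A residual of size at most $2dc$ is measured in $\dot H^{-1}$, and the rest of the discrepancy is measured by transport. The formula rests on two cancellations, (3.5) and (3.6), and it is false in higher dimensions.

In the plane, the constant sets the length $\sqrt{m/c}$. This is the threshold of the explicit Huber function, the greatest distance that mass can travel, and a separation beyond which shifts produce no local minima. At smaller separations the planar misfit can skip cycles even for nonnegative signals, while the misfit of a single trace stays convex under shifts. Theorems 4.1, 4.3 and 5.1 are statements about the whole plane, and we have not determined how nearby boundaries change them.
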